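# Tight Limits of Target Rectification under the Top-versus-Median Tsybakov Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of BirDRec (Sun et al., 2023) assume that the preference gap between the top item and the median-ranked item is at most $\alpha$ with probability at most $C\alpha^\lambda$. We determine how much this assumption can deliver. We take $C\ge1$, place the reference item at any rank $k+1$ among $V$ items, and ask for a pool of $K\le 3V/4$ items that contains the top item. From $\epsilon$-accurate scores, the minimax error vanishes with $\epsilon$ if and only if $K\ge k$. For the median, this means half the catalog.

Our main result replaces accurate scores by $n$ i.i.d. instances and a class of $N\ge(8K)^4$ hypotheses containing the top-item map. For the hardest such class, we determine the minimax error jointly in $n,N,K,k$ and $C$, up to factors depending only on $\lambda$. The answer has a phase transition at $\lambda=2$ and up to three successive exponents in $n$. An explicit layered reweighting algorithm attains it. For $K\ge k\ge2$, methods that only record which hypotheses hit each training target are polynomially slower in the worst case.

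## 1 Introduction

A recorded click need not be the item that a user most wanted. Robust sequential recommenders therefore try to repair their training targets. Sun et al. [1] analyze such a repair, DRUT, which replaces a low-scored target by the best-scored alternative. They count an error whenever the result differs from the user's true top item. To save time, their BirDRec framework draws the alternative from a small pool.

Their margin assumption is distinctive. The usual multiclass Tsybakov condition separates the best label from the runner-up, which is implausible in a catalog full of close substitutes. They separate the best item only from the *median* item. This leaves two questions. (i) How small can the error be when half the catalog may be nearly tied at the top? (ii) Their analysis takes uniformly accurate scores as given. What is achievable from finitely many instances when only the top-item map is learnable?

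We answer both with matching upper and lower bounds. Throughout, the reference item has rank $k+1$, the pool size is $K\le3V/4$, and $C\ge1$.

**Contributions.** **(1)** We determine the minimax error from $\epsilon$-accurate scores. It has a floor of order $\min\{1,CK^{-\lambda}\}(1-K/k)_+$, even without distractions. **(2)** We determine the minimax error from $n$ i.i.d. instances for the hardest class of $N\ge(8K)^4$ hypotheses, with no logarithmic gap. In the large-sample regime, spare slots beyond $k$ help polynomially if $\lambda>2$, logarithmically if $\lambda=2$, and only by a constant if $\lambda<2$ (for $K\le 2k$). **(3)** We give an algorithm, LayRec, that attains this error when $C$ and $\lambda$ are known. Its mistake bound also holds for dependent instances, such as overlapping windows of one history. **(4)** For fixed $K\ge k\ge2$, we exhibit a class on which every method based on hits alone has error $\Omega(n^{-\lambda/(2\lambda+2)})$, while LayRec has error $O(n^{-\lambda/(\lambda+2)})$.

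## 2 Related Works

Apart from [1], the relevant studies are of three types. The *first type* uses the top-two gap. In binary classification with $N$ hypotheses, empirical risk minimization disagrees with the Bayes rule with probability $O((\ln N/n)^{\lambda/(\lambda+2)})$ [3, 4]. Our case $k=K=1$ recovers this classical rate. Zheng et al. [2] bound the error of score-based label correction under the same gap. Zhu et al. [5] give minimax bounds under instance-dependent noise, and our treatment of distractions is a variant of their relative signal strength.

The *second type* predicts true labels online from noisy ones [6, 7]. Wu et al. [7] characterize the risk, up to logarithmic factors, by pairwise Hellinger gaps between the observation laws of different labels. For $k\ge2$ these gaps are zero in our problem. Only groups of $k+1$ items are separated.

The *third type* is list learning. Its sample complexity is now well understood when the list must contain the *observed* label [8, 9, 10]. Cohen et al. [11] use multiplicative weights to build lists whose length grows with the sample. We need a list of fixed length that contains the unobserved *mode*. The closest work is the list Perceptron of Moran et al. [12], which already pairs lists of length $k$ with a margin between the first and $(k+1)$-th scores. It concerns noiseless, linearly separable labels. To our knowledge, minimax rates under the corresponding gap in conditional probabilities were not known.

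We borrow the potential argument for multiplicative weights [13], the standard online-to-batch conversion, and the truncated likelihood ratio from channel resolvability [14]. The new ingredients are the layered update and the hard distributions that match it.

## 3 Theoretical Limits for Rectifying Unreliable Data

Section 3.1 sets up the problem. Section 3.2 treats rectification from scores, and Section 3.3 treats rectification from samples.

### 3.1 Preliminaries

**Problem Statement.** The items are $[V]=\{1,\dots,V\}$. An instance consists of an input $X$ from a countable set and an observed target $Y$. At input $x$, the true preference distribution is $\eta(x)$, with unique top item $p_1(x)$, and the law of $Y$ is $\tilde\eta(x)$.

A *rectifier* sees $(X,Y)$ and outputs, possibly at random, a pool $S$ of at most $K$ items. Its *error* is $\mathbb P[p_1(X)\notin S]$. DRUT is a rectifier with $K=1$, and its error is the quantity $E_{\rm DRUT}$ of [1]. Our lower bounds let $S$ depend on $Y$, and our upper bounds do not use $Y$.

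**Core Assumption.** Fix $1\le k<V$ and $1\le K\le3V/4$. For a distribution $q$ with sorted entries $q_{(1)}\ge q_{(2)}\ge\cdots$, define the *gap* $\Delta(q)=q_{(1)}-q_{(k+1)}$.

**Assumption 1.** *For constants $C\ge1$ and $\lambda>0$, we have $\mathbb P[\Delta(\eta(X))\le\alpha]\le C\alpha^\lambda$ for all $\alpha>0$.*

The setting of [1] is $k=V/2+O(1)$. Their version covers only $\alpha\le\alpha_0$ and allows $C<1$. It implies ours with constant $\max\{C,\alpha_0^{-\lambda}\}$, so our upper bounds carry over.

Our lower bounds carry over too. Call an input *trivial* if its target is always item 1 and all scores and hypotheses say so. Its gap is 1. If $C<1$, which forces $\alpha_0<1$, give mass $C$ to a hard distribution with constant 1 and put the rest on a trivial input. This multiplies the bound by $C$. In all constructions below, unassigned mass goes to a trivial input.

**Accounting for Distractions.** As in [1], $\tilde\eta$ arises from $\eta$ through an input-dependent transition matrix. Call the distractions *$\kappa$-preserving*, for $0<\kappa\le1$, if $p_1$ is also the unique top item of $\tilde\eta$ and $\Delta(\tilde\eta)\ge\kappa\Delta(\eta)$. Then $\tilde\eta$ satisfies Assumption 1 with constant $C\kappa^{-\lambda}$.

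Conversely, every such $\tilde\eta$ arises in this way. Let $U_m$ be the uniform distribution on $[m]$ and $e_v$ the point mass at $v$. Take $\eta=(1-d)U_V+d\,e_{p_1}$ with $d=\min\{1,\Delta(\tilde\eta)/\kappa\}$, and make every row of the transition matrix equal to $\tilde\eta$.

We therefore set $\tilde\eta=\eta$ from now on. Both directions of Theorems 1 and 2 hold for $\kappa$-preserving distractions with $C$ replaced by $C\kappa^{-\lambda}$.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors depending only on $\lambda$. We write $\Delta$ for $\Delta(\eta(X))$ and put
$$
\gamma_0=\min\{1/K,\,C^{-1/\lambda}\},\qquad a=C\gamma_0^\lambda=\min\{1,CK^{-\lambda}\},
$$
$$
D=\Big(1-\frac Kk\Big)_+,\qquad \sigma=1-\frac{k}{\max\{K,k\}+1}.
$$
Thus $D$ measures the shortage of slots and $\sigma$ the surplus. For $m>K$, let $\theta_m=1-K/m$ and $\omega_m=(1-k/m)_+$. Finally, let $m_*=\lceil4K/3\rceil$. We will use
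$$
K<m_*\le\min\{V,2K\},\qquad \theta_{m_*}\ge\tfrac14,\qquad \mathbb P[\Delta\le4/K]\le4^\lambda a. \tag{1}
$$

### 3.2 Theorems for Rectifying from Scores

Here the rectifier is given scores $f$ with $|f_v(x)-\eta_v(x)|\le\epsilon$ for all $x$ and $v$. This covers the epoch averages of [1], since averaging preserves $\epsilon$-accuracy. Let $E_{\rm score}$ be the minimax error over all distributions satisfying Assumption 1 and all such $f$.

**Theorem 1 (The Order of $E_{\rm score}$).** *For $K\le3V/4$ and every $\epsilon>0$,*
$$E_{\rm score}\asymp\min\{1,\ aD+C\epsilon^\lambda\}.$$

*Proof.* Rank the items by $f$. Every item ranked above $p_1$ has probability at least $\eta_{p_1}-2\epsilon$. Hence, if the rank of $p_1$ exceeds $k$, then $\Delta\le2\epsilon$. If it exceeds $\lfloor K/2\rfloor$, then $\Delta\le\eta_{p_1}\le2/K+2\epsilon$.

For $K\ge k$, output the top $K$ items. For $K<k$, keep the top $\lfloor K/2\rfloor$ items and fill the pool uniformly from the rest of the top $k$. Each of those items is omitted with probability $(k-K)/(k-\lfloor K/2\rfloor)\le2D$. In both cases, the error is at most
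$$3\,\mathbb P[\Delta\le4\epsilon]+2D\,\mathbb P[\Delta\le4/K]\lesssim C\epsilon^\lambda+aD.$$

For the lower bound, let $\delta=\min\{\epsilon,1/2\}$ and draw $v$ uniformly from $[m]$. Use one nontrivial input, with $f=U_m$ and $\eta=(1-\delta)U_m+\delta e_v$. Each pair $(v,Y)\in[m]^2$ has probability at least $1/(2m^2)$, so the error on this input is at least $\theta_m/2$.

The gap is at least $\delta$. Taking $m=m_*$ and mass $\min\{1,C\delta^\lambda\}$ gives the $\epsilon$ term. If $K<k$, take instead $m=\min\{k,m_*\}$. The gap is then at least $1/m\ge1/(2K)$, so mass $2^{-\lambda}a$ is allowed. Since $\theta_m\ge D/4$, this gives the term $aD$. ∎

### 3.3 Theorems for Rectifying from Samples

Now the rectifier has $n\ge1$ i.i.d. training instances, independent of $(X,Y)$. It also knows a class $\mathcal H$ of at most $N$ maps from inputs to items, with $p_1\in\mathcal H$. Beyond Assumption 1, nothing else is assumed about $\eta$. Define
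$$E_{\rm sample}=\sup_{|\mathcal H|\le N}\ \inf_{\text{rectifier}}\ \sup_{\text{distribution}}\ \mathbb P[p_1(X)\notin S],$$
where the first supremum also ranges over the input set. Put
$$R=\frac{\ln N}{n},\qquad r=\frac{R}{aK\gamma_0^2},\qquad w_*=\max\{\sigma,\sqrt r\}.$$
When $C\le K^\lambda$, we have $r=K^{\lambda+1}\ln N/(Cn)$.

**Theorem 2 (The Order of $E_{\rm sample}$).** *For $K\le3V/4$ and $N\ge(8K)^4$,*
$$E_{\rm sample}\asymp\min\{1,\ aD+a\Psi(r)\},$$
*where*
$$
\Psi(r)=\begin{cases}
\big(r/\ln(er)\big)^{\lambda/(\lambda+1)}, & r>1,\\[2pt]
r^{\lambda/(\lambda+2)}, & r\le1,\ \lambda<2,\\[2pt]
\sqrt{r\ln(e/w_*)}, & r\le1,\ \lambda=2,\\[2pt]
r^{\lambda/(\lambda+2)}\,w_*^{-(\lambda-2)/(\lambda+2)}, & r\le1,\ \lambda>2.
\end{cases}
$$
*The upper bound holds for every $N\ge2$.*

This theorem and the remaining results are proved in the Appendix.

## 4 The Proposed LayRec Framework

Ties are the obstacle to fast rates. If two popular items are tied, rewarding hits moves weight between them at random, and this noise can hide the evidence about a third item. LayRec confines each comparison to equal amounts of weight taken from more than $K$ distinct items. When $K\ge k$, each such group contains an item whose probability is at least $\Delta$ below the top.

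### 4.1 Reweighting via Layers

LayRec has parameters $\zeta>0$ and $s_m\ge0$ for $m>K$. It maintains weights $\pi$ on $\mathcal H$, initially uniform. Each round has three steps.

1. **Vote.** On input $x$, let $\mu_v=\sum_{h:h(x)=v}\pi(h)$. Sort the votes as $\mu_{(1)}\ge\dots\ge\mu_{(V)}$, breaking ties by index, and put $\mu_{(V+1)}=0$. The *layer* $T_m$ consists of the first $m$ items. Output the pool $T_K$.

2. **Compare within layers.** On observing the target $y$, define for $m>K$ and $v\in T_m$
$$
A_m(v)=\frac{e^{s_m\mathbb I[v=y]}}{1+(e^{s_m}-1)\mathbb I[y\in T_m]/m},\qquad
B_m(v)=\frac{e^{\zeta\mathbb I[v\notin T_K]}}{1+\theta_m(e^\zeta-1)}.
$$
For $m\le K$, let $A_m=B_m=1$.

3. **Update.** Multiply each $\pi(h)$ by $\Lambda(h(x))$, where
$$
\Lambda(v)=\sum_{m:\,v\in T_m}\frac{\mu_{(m)}-\mu_{(m+1)}}{\mu_v}\cdot\frac{A_m(v)+B_m(v)}2. \tag{2}
$$

The factor $A_m$ rewards hits, and $B_m$ promotes hypotheses left out of the pool. Both average to 1 over $T_m$. Hence
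$$\sum_v\mu_v\Lambda(v)=\sum_m m\,(\mu_{(m)}-\mu_{(m+1)})=1,$$
and $\pi$ remains a positive probability vector. With suffix sums, a round takes $O(N+V\log V)$ operations.

### 4.2 Bounding the Misses via a Potential

**Theorem 3 (The Upper Bound for Dependent Instances).** *Let $|\mathcal H|\le N$. In rounds $t=1,\dots,n$, let the input $x_t$ and a distribution $q_t$ depend arbitrarily on the past, and draw $y_t$ from $q_t$. Suppose that a fixed $h^*\in\mathcal H$ always satisfies $h^*(x_t)\in\arg\max q_t$. Write $\Delta_t=\Delta(q_t)$, and let* Miss *count the rounds whose pool omits $h^*(x_t)$.*

*(i) For $0<\nu\le1/K$, the parameters $\zeta=K\nu^2$ and $s_m=K\nu\sqrt{\theta_m}$ give*
$$\mathbb E\,{\rm Miss}\le\frac{2\ln N}{K\nu^2}+\sum_t\mathbb E\,\varphi(\Delta_t),$$
*where*
$$\varphi(\Delta)=\mathbb I\big[\Delta\le\tfrac4K\big]\Big(6D+3\min\big\{1,\tfrac{36\nu^2}{\Delta^2}\big\}\,\mathbb I\big[\Delta\le\tfrac{6\nu}{\sqrt\sigma}\big]\Big).$$

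*(ii) For $\gamma\ge e/K$, the parameters $s_m=\ln(K\gamma)$ and $\zeta=\gamma\ln(K\gamma)$ give*
$$\mathbb E\,{\rm Miss}\le\frac{2\ln N}{\gamma\ln(K\gamma)}+2\sum_t\mathbb P[\Delta_t\le2\gamma].$$

To rectify a fresh instance, draw $t$ uniformly from $[n]$ and vote with the weights from the start of round $t$. For i.i.d. instances, the error is $\mathbb E\,{\rm Miss}/n$.

**Infinite Classes.** If $\mathcal H$ has Natarajan dimension $d\ge1$, the upper bound of Theorem 2 holds with $N=((n+1)V^2)^d$. By Natarajan's lemma [15, Lemma 29.4], $\mathcal H$ has at most this many restrictions to the $n$ training inputs and $X$. Run LayRec on these restrictions, with $t$ uniform in $[n+1]$. The restricted class does not depend on the order of the inputs. By exchangeability, the error equals the expected miss rate over $n+1$ rounds, and Theorem 3 applies conditionally on the inputs.

## 5 Consequences and Analysis

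**Small Pools.** For $K\le k/2$, the floor in Theorems 1 and 2 is of order $\min\{1,CK^{-\lambda}\}$. This covers the single output of DRUT and the ten-item pools on the catalogs of [1]. Under Assumption 1 alone, no finite sample and no score accuracy $\epsilon>0$ removes it.

**Learning Curves.** Let $k\le K\le2k$ and $C\le K^\lambda$. For $\lambda>2$, the minimax error passes through three phases once it falls below a constant:

| Range | Decay in $n$ |
|---|---|
| $r>1$ | $n^{-\lambda/(\lambda+1)}$, up to the logarithm in $\Psi$ |
| $\sigma^2\le r\le1$ | $n^{-1/2}$ |
| $r<\sigma^2$ | $n^{-\lambda/(\lambda+2)}$ |

In the last phase, the error scales with the surplus as $(K-k+1)^{-(\lambda-2)/(\lambda+2)}$. For $\lambda<2$, the middle phase disappears and the surplus affects only constants. The exponents estimated in [1] range from 1.37 to 4.01, so they fall on both sides of the transition.

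**Necessity of Information beyond Hits.** Call a rectifier *hit-based* if it uses the training sample only through the vectors $(\mathbb I[h(X_t)=Y_t])_{h\in\mathcal H}$. Examples are empirical risk minimization, exponential weights on the 0–1 loss, and any ensemble weighted by hit rates. Such methods attain the classical binary rate [3, 4]. They lose it once ties are permitted.

**Theorem 4 (The Lower Bound for Hit-Based Rectifiers).** *Let $2\le k\le K\le3V/4$. There is a class of $K+1$ hypotheses on which, for every $n$, every hit-based rectifier has worst-case error at least $c(K,\lambda)\,n^{-\lambda/(2\lambda+2)}$ under Assumption 1, with $c(K,\lambda)>0$. On the same class, LayRec has error $O(n^{-\lambda/(\lambda+2)})$ for fixed $K,C,\lambda$.*

**Case Study.** Let $\hat v$ be the best-scored item other than $Y$, and let $p_2$ be the reference item. The proof of Theorem 2 in [1] bounds its "Case-3" probability $\mathbb P[p_1\ne Y,\ p_1\ne\hat v]$ by $C(O(\epsilon))^\lambda$. This step does not hold uniformly over Assumption 1.

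Take $k\ge3$, $C=\alpha_0=1$, $0<\epsilon\le1/3$, and no distractions. Give mass $3^{-\lambda}$ to an input with
$$\eta=\big(\tfrac13+\tfrac\epsilon2,\ \tfrac13-\tfrac\epsilon4,\ \tfrac13-\tfrac\epsilon4,\ 0,\dots\big),\qquad f=\big(\tfrac13-\tfrac\epsilon2,\ \tfrac13+\tfrac\epsilon4,\ \tfrac13+\tfrac\epsilon4,\ 0,\dots\big).$$
We have $\hat v\ne p_1$ both here and on the trivial input. The side condition of that step reads $2\epsilon\le\alpha_0+\eta_{p_2}-\eta_{\hat v}$, and it holds on both inputs. Yet Case-3 has probability at least $3^{-\lambda}/2$ for every such $\epsilon$.

Without distractions, the expression derived in [1] is $C(\eta_{\hat v}-\eta_{p_2}+2\epsilon)^\lambda$, and $\eta_{\hat v}-\eta_{p_2}$ need not be $O(\epsilon)$. Their Theorem 1 is unaffected.

**Limitations.** Our lower bounds concern worst-case distributions and classes, with instances treated as in the theorems of [1]. Additional sequential structure could help. We measure recovery of the top item, although a nearly tied substitute may be a good recommendation. LayRec enumerates $\mathcal H$, and its tuning uses $C$ and $\lambda$. We do not determine the cost of adapting to these constants.

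## 6 Conclusion

A gap between the top and median items guarantees vanishing rectification error only for pools of about half the catalog or more. For pools of up to three quarters of the catalog, we determined the minimax error from scores, and from samples with sufficiently large finite classes. The sample rate changes form at $\lambda=2$. Comparisons within layers of votes attain it, and hit records alone do not.

## Appendix

Section A proves the upper bounds, and Section B proves the lower bounds.

## A Proofs of the Upper Bounds

### A.1 The Proof of Theorem 3

For $m>K$, let $d_m(\Delta)=\max\{\omega_m\Delta,\ \Delta-1/m\}$ and
$$F_m(\Delta)=\ln\big(1+\theta_m(e^\zeta-1)\big)+\frac{e^{s_m}-1-s_m}{m}-s_md_m(\Delta).$$
Put $F=\max_{m>K}(F_m)_+$.

**Lemma 1.** *If $v$ maximizes $q$, $\mu_v>0$, and $y\sim q$, then*
$$2\,\mathbb E\ln\Lambda(v)\ge\zeta\,\mathbb I[v\notin T_K]-F(\Delta(q)).$$

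*Proof.* Write $\Delta=\Delta(q)$, and fix $m>K$ with $v\in T_m$. At least $(m-k)_+$ items of $T_m$ have probability at most $q_v-\Delta$, and none exceeds $q_v$. Also $q_v\ge\Delta$ and $q(T_m)\le1$. Hence $q_v-q(T_m)/m\ge d_m(\Delta)$. Using $\ln(1+z)\le z$,
$$
\begin{aligned}
\mathbb E\ln A_m(v)&\ge s_mq_v-q(T_m)\frac{e^{s_m}-1}{m}\\
&=s_m\Big(q_v-\frac{q(T_m)}m\Big)-q(T_m)\frac{e^{s_m}-1-s_m}{m}\\
&\ge s_md_m(\Delta)-\frac{e^{s_m}-1-s_m}{m}.
\end{aligned}
$$
Therefore $\mathbb E\ln A_m(v)+\ln B_m(v)\ge\zeta\,\mathbb I[v\notin T_K]-F(\Delta)$. The same inequality holds for $m\le K$ with $v\in T_m$, since the left side is zero and $v\in T_K$.

The coefficients $(\mu_{(m)}-\mu_{(m+1)})/\mu_v$ in (2) are nonnegative and sum to 1. Concavity of the logarithm finishes the proof. ∎

The weight of $h^*$ starts at $1/N$ or more and never exceeds 1. Thus $\sum_t\ln\Lambda_t(h^*(x_t))\le\ln N$. Applying Lemma 1 conditionally in each round gives
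$$\zeta\,\mathbb E\,{\rm Miss}\le2\ln N+\sum_t\mathbb E\,F(\Delta_t). \tag{3}$$

*Part (i).* Here $\zeta,s_m\le1$. So $e^\zeta-1\le2\zeta$ and $(e^{s_m}-1-s_m)/m\le s_m^2/K=\zeta\theta_m$, which gives
$$F_m(\Delta)/\zeta\le3\theta_m-\sqrt{\theta_m}\,d_m(\Delta)/\nu.$$
Suppose $F_m(\Delta)>0$. Then $d_m(\Delta)<3\nu\sqrt{\theta_m}$, and in particular $\Delta\le3\nu+1/m\le4/K$.

Next, $\theta_m\le\omega_m+D$. This is immediate if $K\ge k$ or $m\le k$, and otherwise $\theta_m=\omega_m+(k-K)/m$. There are two cases.

- If $\theta_m\le2D$, then $F_m(\Delta)/\zeta\le6D$.
- If $\theta_m>2D$, then $\omega_m>\theta_m/2>0$. Hence $m>\max\{K,k\}$ and $\omega_m\ge\sigma$. From $\omega_m\Delta<3\nu\sqrt{2\omega_m}$ we obtain $\omega_m\Delta^2<18\nu^2$. This gives $\Delta\le6\nu/\sqrt\sigma$ and $\theta_m\le\min\{1,36\nu^2/\Delta^2\}$.

In both cases $F_m\le\zeta\varphi$, and (3) proves (i).

*Part (ii).* Write $s=\ln(K\gamma)\ge1$. Using $\theta_m\le1$ and $d_m(\Delta)\ge\Delta-1/m$,
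$$F_m(\Delta)\le\zeta+\frac{e^s-1}{m}-s\Delta\le\zeta+\gamma-s\Delta\le s(2\gamma-\Delta).$$
So $F(\Delta)\le2\zeta\,\mathbb I[\Delta\le2\gamma]$, and (3) proves (ii). ∎

### A.2 The Proof of the Upper Bound in Theorem 2

*The case $r\le1$.* Apply Theorem 3(i) with $\nu=b\gamma_0$, where $b\in(0,1]$. Let $g_1=\min\{1,b/\sqrt\sigma\}\ge b$, and let $\mathcal G$ be the event $\Delta\le\min\{4/K,\,6\nu/\sqrt\sigma\}$. Assumption 1 and (1) give
$$\mathbb P[\mathcal G,\ \Delta\le6g\gamma_0]\le6^\lambda a\min\{g,g_1\}^\lambda\qquad(g>0).$$
Moreover,
$$\min\{1,36\nu^2/\Delta^2\}=2b^2\int_b^\infty\mathbb I[\Delta\le6g\gamma_0]\,g^{-3}\,dg.$$
Consequently, the error is
$$\lesssim a\big(D+r/b^2+H\big),\qquad\text{where } H=b^2\int_b^\infty\min\{g,g_1\}^\lambda g^{-3}\,dg.$$
We now choose $b$.

- If $\lambda<2$, then $H\lesssim b^\lambda$. Take $b=r^{1/(\lambda+2)}$.
- If $\lambda=2$, then $H=b^2(\frac12+\ln(g_1/b))$. Put $L=\ln(e/w_*)$ and $b=(r/L)^{1/4}$. Then $g_1/b\le L^{1/4}w_*^{-1/2}$, so $H\lesssim b^2L=r/b^2$.
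- If $\lambda>2$, then $H\lesssim b^2g_1^{\lambda-2}$. Take $b=(r\,w_*^{(\lambda-2)/2})^{1/(\lambda+2)}$. We have $g_1\le b/\sqrt{w_*}$. This is clear if $w_*=\sigma$, and the right side equals 1 if $w_*=\sqrt r$. Hence $H\lesssim b^\lambda w_*^{-(\lambda-2)/2}=r/b^2$.

In each case $b\le1$ and $H\lesssim r/b^2=\Psi(r)$.

*The case $r>1$.* Here $\Psi(r)\ge1$, so there is nothing to prove if $a=1$. Otherwise $\gamma_0=1/K$ and $R=ar/K$. Put
$$g=\big(r/\ln(er)\big)^{1/(\lambda+1)}\in[1,r]. \tag{4}$$
Since $g\ge1$ and $g^{\lambda+1}\ge\sqrt r/2$, we have $\ln(eg)\gtrsim\ln(er)$. Theorem 3(ii) with $\gamma=eg/K$ bounds the error by
$$\frac{2ar}{eg\ln(eg)}+2(2e)^\lambda ag^\lambda\lesssim ag^\lambda=a\Psi(r).\qquad∎$$

## B Proofs of the Lower Bounds

In this section, $p_1$ may be tied with other top items. To remove the ties, replace $\eta$ by $(1-\iota)\eta+\iota e_{p_1}$. This does not decrease the gap, and it changes the law of $n+1$ instances by at most $(n+1)\iota$ in total variation. Letting $\iota\to0$ preserves every bound below.

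### B.1 A Family of Hard Distributions

A *block* is a triple $(m,j,\gamma)$ with integers $K<m\le m_*$ and $1\le j\le\min\{k,m\}$, and with $0<\gamma\le\min\{1/j,1/2\}$. Associate with it
$$\delta=\gamma\frac{m-j}{m-1},\qquad q(\cdot|v)=(1-\delta)U_m+\delta e_v,\qquad I={\rm KL}\big(q(\cdot|v)\,\|\,U_m\big).$$
Then $q(y|v)\ge1/(2m)$ for $y,v\in[m]$, and
$$I\le(m-1)\delta^2,\qquad I\le(\delta+1/m)\ln(1+m\delta). \tag{5}$$
The first bound is ${\rm KL}\le\chi^2$. The second follows by dropping the nonpositive terms with $y\ne v$.

**Lemma 2.** *Let $N\ge(8K)^4$. Suppose that finitely many blocks $(m_i,j_i,\gamma_i)$ have masses $\beta_i\ge0$ with*
$$\sum_i\beta_i\le1,\qquad\sum_{i:\gamma_i\le\alpha}\beta_i\le C\alpha^\lambda\ \text{ for all }\alpha>0,\qquad\sum_i\beta_iI_i\le R/8. \tag{6}$$
*Then $E_{\rm sample}\ge\frac18\sum_i\beta_i\theta_{m_i}$.*

*Proof.* **Construction.** Nontrivial inputs are triples $x=(i,z,u)$ with $z\in[m_i]^N$ and a tag $u\in\mathbb N$. The hypotheses are $h_\ell(x)=z_\ell$ for $\ell\in[N]$. To draw an input, pick block $i$ with probability $\beta_i$, pick $z$ uniformly, and pick $u$ uniformly from $[M]$.

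Choose the true index $\ell$ uniformly. Then, independently for each $x$, choose a uniform $j_i$-subset $J_x\subseteq[m_i]$ containing $z_\ell$, and set
$$\eta(x)=(1-j_i\gamma_i)U_{m_i}+\gamma_i\mathbf 1_{J_x}.$$
Here $z_\ell$ is a top item, and the gap is at least $\gamma_i$ because $j_i\le k$. By (6), Assumption 1 holds for every outcome of these choices.

The average of $\eta(x)$ over $J_x$ is $q(\cdot|z_\ell)$. The tags of the $n+1$ instances are distinct except with probability at most $(n+1)^2/M$. Letting $M\to\infty$, it suffices to bound the average error when, given $\ell$ and the inputs, the targets are independent with laws $q(\cdot|z_\ell)$. Call this model $\mathbb P_\ell$.

**Truncation.** Let $\mathbb P_0$ have the same inputs, with targets in block $i$ uniform on $[m_i]$. Let $L_\ell$ be the likelihood ratio of the training sample under $\mathbb P_\ell$ against $\mathbb P_0$. Then
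$$\mathbb E_\ell\ln L_\ell=n\sum_i\beta_iI_i\le\tfrac18\ln N,\qquad \mathbb E_\ell(\ln L_\ell)_-=\mathbb E_0[L_\ell(\ln L_\ell)_-]\le1.$$
Since $\ln N\ge8$, Markov's inequality for $(\ln L_\ell)_+$ gives $\mathbb P_\ell[L_\ell>\sqrt N]\le1/2$. Thus $W_\ell=L_\ell\,\mathbb I[L_\ell\le\sqrt N]$ satisfies
$$\mathbb E_0W_\ell\ge\tfrac12,\qquad\mathbb E_0W_\ell^2\le\sqrt N.$$

**The fresh instance.** Condition on its block, of size $m$, and let $z$ be its vector. Define
$$G_v=\frac1N\sum_\ell W_\ell\,\mathbb I[z_\ell=v],\qquad \bar W=\frac1N\sum_\ell W_\ell.$$
The coordinates of $z$ are uniform, independent of each other, and independent of the training sample. Therefore
$$\mathbb E_0\|G-\bar WU_m\|_2^2\le N^{-2}\sum_\ell\mathbb E_0W_\ell^2\le N^{-1/2}.$$
Let $G_{\min}$ be the sum of the $m-K$ smallest entries of $(G_v)_{v\in[m]}$. By Cauchy–Schwarz, $G_{\min}\ge\theta_m\bar W-\sqrt{m-K}\,\|G-\bar WU_m\|_2$. Since $N^{1/4}\ge4m$,
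$$\mathbb E_0G_{\min}\ge\frac{\theta_m}2-\frac{\sqrt{m-K}}{4m}\ge\frac{\theta_m}4.$$

Let $S_y$ be the pool returned when the fresh target is $y$. It omits at least $m-K$ items of $[m]$. The conditional error, averaged over $\ell$, is therefore
$$\mathbb E_0\sum_{y\in[m]}\frac1N\sum_\ell L_\ell\,q(y|z_\ell)\,\mathbb I[z_\ell\notin S_y]\ \ge\ \sum_{y\in[m]}\frac{\mathbb E_0G_{\min}}{2m}\ \ge\ \frac{\theta_m}8.$$
Summing over the blocks proves the lemma. ∎

### B.2 The Proof of the Lower Bound in Theorem 2

It suffices to verify (6) up to factors depending on $\lambda$, since all masses can be divided by such a factor. It also suffices to obtain the two terms of the theorem separately.

*The floor.* Suppose $K<k$. Use one block with $m=j=\min\{k,m_*\}$, $\gamma=1/m\ge1/(2K)$, and mass $a$. Then $I=0$ and $\theta_m\ge D/4$. Lemma 2 gives $E_{\rm sample}\gtrsim aD$.

*The case $r\le1$.* For $g\in(0,1]$ and $w\in[\sigma,1]$, consider the block
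$$m=K+\lceil wK/3\rceil,\qquad j=\min\{k,m\},\qquad\gamma=g\gamma_0/2,$$
with mass $\beta=ag^\lambda=2^\lambda C\gamma^\lambda\le1$. It is valid because $m\le m_*$ and $\gamma\le1/(2K)$. Also $\theta_m\ge w/(3+w)\ge w/4$.

With $m_0=\max\{K,k\}+1$, we have $m\le m_0(1+w/3)$. Hence $k/m\ge(1-\sigma)(1-w/3)$, and so $\omega_m\le\sigma+w/3\le4w/3$. By (5),
$$I\le\frac{\gamma^2m^2\omega_m^2}{m-1}\le8K\gamma^2w^2,\qquad\text{so}\qquad\beta I\le\frac{2R}{r}\,g^{\lambda+2}w^2. \tag{7}$$

Take one such block, or several whose parameters $g_i$ double successively. Their masses grow geometrically, so the first two conditions of (6) hold up to constants. Lemma 2 then shows that
$$\sum_ig_i^{\lambda+2}w_i^2\le r\quad\Longrightarrow\quad E_{\rm sample}\gtrsim a\sum_ig_i^\lambda w_i. \tag{8}$$
We choose the parameters as follows.

- If $\lambda<2$, use $w=1$ and $g=r^{1/(\lambda+2)}$.
- If $\lambda>2$, use $w=w_*$ and $g=(r/w_*^2)^{1/(\lambda+2)}\le1$.
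- If $\lambda=2$, let $J=1+\lfloor\log_4(1/w_*)\rfloor\asymp\ln(e/w_*)$. For $0\le i<J$, use $w_i=4^{-i}\ge w_*$ and $g_i=2^i(r/J)^{1/4}$. Then $g_i^4w_i^2=r/J$, which also shows $g_i\le1$, and $\sum_ig_i^2w_i=\sqrt{rJ}$.

In each case, (8) gives $E_{\rm sample}\gtrsim a\Psi(r)$.

*The case $r>1$.* The derivation of (8) did not use $r\le1$. If $a=1$, taking $g=w=1$ there gives $E_{\rm sample}\gtrsim1$.

If $a<1$, then $a=CK^{-\lambda}$ and $R=ar/K$. Take $g$ from (4), and let $g'=\min\{g,a^{-1/\lambda}\}\ge1$. Use the block $m=m_*$, $j=1$, $\gamma=g'/(2K)$, with mass $\beta=a(g')^\lambda=2^\lambda C\gamma^\lambda\le1$. It is valid because $\gamma\le C^{-1/\lambda}/2\le1/2$. Since $1/m\le2\gamma$ and $m\gamma\le g\le r$, the second bound in (5) gives
$$\beta I\le3\beta\gamma\ln(1+g)\le\frac{3a}{2K}\,g^{\lambda+1}\ln(er)=\frac32R.$$
Lemma 2 yields $E_{\rm sample}\gtrsim\beta=\min\{1,a\Psi(r)\}$. ∎

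### B.3 The Proof of Theorem 4

Let $m=K+1$ and $c=2^{-\lambda-1}$. Define $\gamma\le1/2$ by $\gamma^{2\lambda+2}=1/(2^{2\lambda+3}m^2n)$. The hypotheses are $h_1,\dots,h_m$. When $h_\ell$ is the true one, the nontrivial inputs are as follows.

- The input $x_*$ has mass $\beta=\gamma^\lambda/2$. Here $h_j(x_*)=j$ and $\eta=(1-\gamma)U_m+\gamma e_\ell$.
- Each input $x_i$, for $i\in[m]$, has mass $c/m$. Here $h_j(x_i)$ equals 1 if $j=i$ and 2 otherwise, and $\eta=U_2$.

The gap is at least $\gamma$ on $x_*$. It is $1/2$ on each $x_i$, because $k\ge2$. Since $\beta\le\gamma^\lambda$ and $\beta+c\le2^{-\lambda}$, Assumption 1 holds for every $C\ge1$.

On $x_*$, the hit vector is the $Y$-th unit vector. On $x_i$, it is the $i$-th unit vector or its complement, with equal probability. Let $Q_\ell$ be the law of one hit vector, and let $Q_0$ be its law when $\eta(x_*)=U_m$.

These laws differ only on unit vectors. The difference on the $i$-th one is $\beta\gamma(\mathbb I[i=\ell]-1/m)$, and $Q_0$ gives it mass at least $c/(2m)$. Therefore
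$$\chi^2(Q_\ell\|Q_0)\le\frac{2m}{c}\beta^2\gamma^2\le\frac1{8mn},\qquad\chi^2(Q_\ell^n\|Q_0^n)\le e^{1/(8m)}-1\le\frac1{4m}.$$

Fix $y\in[m]$. Let $\mathcal E_\ell$ be the event that $\ell$ is the smallest item of $[m]$ omitted from the pool for $(x_*,y)$. These events form a partition. Two applications of Cauchy–Schwarz give
$$\sum_\ell Q_\ell^n(\mathcal E_\ell)\ge1-\sum_\ell\sqrt{\frac{Q_0^n(\mathcal E_\ell)}{4m}}\ge\frac12.$$
On $x_*$, each $y\in[m]$ has probability at least $1/(2m)$ under every $\ell$. The error averaged over $\ell$ is thus at least
$$\beta\cdot m\cdot\frac1{2m}\cdot\frac1{2m}=\frac{\gamma^\lambda}{8m}=c(K,\lambda)\,n^{-\lambda/(2\lambda+2)}.$$
The claim for LayRec is the upper bound of Theorem 2 with $N=K+1$ and $D=0$. ∎
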